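# Nonstationary Linear MDPs: Only the Drift Along the Optimal Path Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in linear Markov decision processes (MDPs) whose rewards and transitions change between episodes. Existing dynamic regret bounds charge for the change at every state, and become vacuous when the total change is linear in the number $K$ of episodes. Zhou, Chen, Varshney and Jagmohan asked for a measure of change that does not involve all states. We show that it suffices to count the change that the optimal policy meets along its own trajectory. If that policy switches fewer than $L$ times and meets total drift $B_\star$, our algorithm `Bid-Audit` has dynamic regret $\tilde O(\mathrm{poly}(d,H)(\sqrt{LK}+B_\star^{1/3}K^{2/3}))$, however the linear MDP changes elsewhere. Here $d$ is the feature dimension and $H$ is the horizon. The bound is independent of the numbers of states and actions, and holds against an adaptive adversary. We also give a parameter-free version for an oblivious adversary and a fixed initial state. Both algorithms take exponential time. Under the learning with errors assumption, no polynomial-time algorithm has the guarantee of `Bid-Audit`.

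## 1 Introduction

Function approximation lets a learner act in state spaces too large to enumerate. In such a space, some part of the environment is likely to be changing at any given time. An advertiser, for example, may have one good campaign whose audience behaves predictably, while the response to many inferior campaigns fluctuates daily.

Zhou et al. (2022) studied dynamic regret in drifting linear MDPs and asked how much nonstationarity a learner can tolerate. With known total variation $B$, they obtained regret of order $B^{1/4}K^{3/4}$. Wei and Luo (2021) obtained the optimal order $B^{1/3}K^{2/3}$. Neither bound says anything about the advertiser, for whom $B=\Theta(K)$. In their Remark 1, Zhou et al. note that $B$ involves every state. They suggest using reachability instead, observe that reaching probabilities themselves drift, and leave the problem open.

We resolve this problem with a measure that ignores even reachable states, provided that the benchmark policy avoids them. The difficulty comes from generalization. Least squares carries a change at one state into the estimates at others, and the learner does not know which feature directions are stable.

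Our contributions are as follows.

- We prove that `Bid-Audit` competes with every policy on every time interval, paying only for the drift that this policy meets (Theorem 2). To our knowledge, this is the first polynomial regret bound for linear MDPs that allows arbitrary changes off the benchmark's path.
- We deduce that the minimax dynamic regret is $\sqrt{NK}$, up to logarithms and $\mathrm{poly}(d,H)$. Here $N$ counts the phases in which some near-optimal policy has a nearly stable trajectory. This recovers the rate $B^{1/3}K^{2/3}$, but $N$ can be one when $B=\Theta(K)$.
- We obtain the same rate without knowing $N$, for an oblivious adversary and a fixed initial state (Theorem 3).
- We show that, with varying initial states, the problem is computationally hard even when $N=1$ (Theorem 1). Under the budget $B$, polynomial-time algorithms do achieve sublinear regret.

### 1.1 Related Works

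**Nonstationary linear models.** Besides the works above, Touati and Vincent (2020) and Wang et al. (2026) study weighted least squares, and Hu et al. (2026) treat linear bandits with changing action sets. Their budgets measure the movement of the whole parameter. Lazzaretto et al. (2026) exploit an invariant subspace in linear bandits, using offline data and a decorrelation assumption.

**Adversarial transitions.** Competing with the best fixed policy under arbitrary transitions requires regret exponential in $H$ (Tian et al., 2021). Corruption bounds (Lykouris et al., 2021; Jin et al., 2023) are vacuous when every episode is substantially corrupted. In tabular models one can compete with a maximin value (Tian et al., 2021; Appel and Kosoy, 2025; Liu et al., 2026). These are the closest results to ours, since they cover a policy that meets no drift. Their bounds grow with the number of states.

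**Techniques.** We use fixed-share weights (Herbster and Warmuth, 1998), a reward for optimism (Zhang, 2022), and coverability (Xie et al., 2023; Mhammedi et al., 2024). Appel and Kosoy (2025) use a market of partial models for robust estimation. Lemma 2 is a form of outlier removal (Dunagan and Vempala, 2004), and our rule for storing samples follows the data selection idea of Zhang et al. (2023). The new ingredient is an audit in which experts bet on one another's value functions.

Section 2 defines the problem, and Section 3 gives lower bounds. Sections 4 and 5 present the algorithms. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The notation $\tilde O$ hides powers of $\log(dHK/\delta)$, where $\delta$ is the failure probability.

## 2 Preliminaries

The state space $\mathcal S$ is countable and the action set $\mathcal A$ is finite. There are $K\ge2$ episodes of $H$ steps. Before episode $k$, an adversary who has seen the past chooses an initial state $s_1^k$, kernels $\mathbb P_h^k$ and rewards $r_h^k$. The learner observes only its own trajectory and rewards.

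We scale rewards to $[0,1/H]$, so the learner's return $R_k$ lies in $[0,1]$. For rewards in $[0,1]$, multiply our bounds by $H$. Let $V^\pi_{h,k}$ be the value of a deterministic Markov policy $\pi$ in episode $k$, and let $V^*_{h,k}$ be the optimal value. Define
$$\text{Dyn-Reg}(K)=\sum_{k=1}^K\big(V^*_{1,k}(s_1^k)-R_k\big).$$

### 2.1 Linear Markov Decision Process

**Definition 1** (Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that
$$\mathbb P_h^k(s'|s,a)=\phi(s,a)^\top\mu_{h,k}(s'),\qquad r_h^k(s,a)=\phi(s,a)^\top\theta_{h,k}.$$
We assume $\|\phi\|_2\le1$, $\|\theta_{h,k}\|_2\le\sqrt d$, and $\|\sum_s\mu_{h,k}(s)V(s)\|_2\le\sqrt d$ whenever $\|V\|_\infty\le1$.

For such $V$, put $w_{h,k}(V)=\theta_{h,k}+\sum_s\mu_{h,k}(s)V(s)$. Then $r_h^k+\mathbb P_h^kV=\phi^\top w_{h,k}(V)$ and $\|w_{h,k}(V)\|_2\le2\sqrt d$.

### 2.2 On-Path Variation

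For $k<K$, the drift at a state-action pair is
$$\Delta_{h,k}(s,a)=|r_h^{k+1}(s,a)-r_h^k(s,a)|+\mathrm{TV}\big(\mathbb P_h^{k+1}(\cdot|s,a),\mathbb P_h^k(\cdot|s,a)\big).$$
In this metric, the usual budget over all states is $B=\sum_{k,h}\sup_{s,a}\Delta_{h,k}(s,a)$.

Let $\mathcal S_1=\{s_1^1,\dots,s_1^K\}$, and let $\mathbb E_k^\pi$ denote expectation under $\pi$ in the MDP of episode $k$. For an interval $I=[k_0,k_1]$, define the *on-path variation* $B_I(\pi)$ by
$$\Delta_k(\pi)=\max_{s\in\mathcal S_1}\mathbb E_k^\pi\Big[\sum_h\Delta_{h,k}(s_h,a_h)\,\Big|\,s_1=s\Big],\qquad B_I(\pi)=\sum_{k=k_0}^{k_1-1}\Delta_k(\pi).$$
Each change is weighted by the probability of reaching it at the time it occurs. Also put $\mathrm{gap}_k(\pi)=\max_{s\in\mathcal S_1}(V^*_{1,k}-V^\pi_{1,k})(s)$.

**Definition 2.** An interval $I$ is *calm* if some policy $\pi$ satisfies
$$B_I(\pi)+\max_{k\in I}\mathrm{gap}_k(\pi)\le|I|^{-1/2}.$$
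Let $N$ be the smallest number of calm intervals that partition $[K]$.

Single episodes are calm, as are subintervals of calm intervals. The next lemma bounds $N$ by more familiar quantities.

**Lemma 1.**

(i) Suppose that a sequence of optimal policies $\pi_k^*$ changes at most $L-1$ times, and let $B_\star=\sum_k\Delta_k(\pi_k^*)$. Then
$$\sqrt{NK}=O\big(\sqrt{LK}+B_\star^{1/3}K^{2/3}\big).$$

(ii) For $\varepsilon\in(0,1]$, let $B_\varepsilon=\sum_k\sup\{\Delta_k(\pi):\min(\mathrm{gap}_k(\pi),\mathrm{gap}_{k+1}(\pi))\le\varepsilon\}$. Then
$$\sqrt{NK}=O\big(\varepsilon K+1/\varepsilon+B_\varepsilon/\varepsilon^2\big).$$

Part (ii) needs no count of switches. Since $B_\varepsilon\le B$, it also gives $\sqrt{NK}=O(\sqrt K+B^{1/3}K^{2/3})$.

**Remark 1.** Linearity is still needed off the optimal path. A stationary binary tree with one rewarding leaf is linear with $d=1$ along that path, yet finding the leaf takes $2^{\Omega(H)}$ episodes.

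## 3 Lower Bounds

The rate $\sqrt{NK}$ cannot be improved, by the standard switching construction (Besbes et al., 2014). Take $N$ stationary blocks of length $n\approx K/N$. Two actions lead to a rewarding state with probabilities $1/2$ and $1/2+1/(4\sqrt n)$, and the better action is redrawn in every block. This is a linear MDP with $d=4$ and $H=2$, and each block costs $\Omega(\sqrt n)$.

Our new lower bound is computational. It uses the decisional learning with errors (LWE) assumption (Regev, 2009).

**Assumption 1.** There are a polynomially bounded modulus $q=q(n)\ge8$ and a noise law on the integers in $[-q/8,q/8]$ with the following property. For a uniform secret $z\in\mathbb Z_q^n$, no polynomial-time algorithm has constant advantage in distinguishing samples $(a,\langle a,z\rangle+e\bmod q)$ from uniform samples. Here $a$ is uniform and $e$ is drawn from the noise law.

**Theorem 1.** Let $c>0$. Consider obliviously chosen sequences with $H=1$ in which one policy has zero gap and zero on-path variation throughout. Under Assumption 1, no algorithm running in time $\mathrm{poly}(d,|\mathcal A|,K)$ has expected dynamic regret $\mathrm{poly}(d,|\mathcal A|)K^{1-c}$ on all of them.

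*Proof sketch.* The features of each action encrypt its reward. The stable actions lie on a hyperplane determined by the secret. See Appendix A.

In particular, under LWE, no polynomial-time scheme of restarts or reweighting for `LSVI-UCB` can match the next section.

## 4 `Bid-Audit` Algorithm

### 4.1 Algorithm Description

The algorithm keeps weights on experts. Each expert proposes a value function and declares how much drift it expects in each feature direction. Declared drift excuses its prediction errors but lowers its bid. Experts gain weight for high bids and lose weight in audits.

The input is a learning rate $\eta\in[1/K,1]$. For a sufficiently large absolute constant $c_0$, set
$$\ell=\lceil c_0\log(2dHK/\delta)\rceil,\qquad\kappa=d\ell,\qquad m=8\ell^3,\qquad\lambda=(4\kappa K)^{-2},$$
$$\beta=4\kappa d\sqrt{H\ell},\qquad\gamma=\frac1{2Hdm},\qquad\zeta=\frac1{300H\kappa^4},\qquad\alpha=\frac{24H\kappa^2\eta}{\gamma}.$$

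**Experts.** A *model* is a tuple $(u_h,\Sigma_h)_{h\in[H]}$, with $u_h\in\mathbb R^d$ and $\Sigma_h\in\mathbb R^{d\times d}$. All entries are multiples of $1/(4dK)$ in $[-4d,4d]$. The set $\mathcal F$ of models has $\log|\mathcal F|=O(Hd^2\log(2dK))$. A model $f$ defines
$$\sigma_{f,h}(s,a)=\|\Sigma_h\phi(s,a)\|_2+1/K,\qquad x_{f,h}(s,a)=\mathrm{clip}_{[0,(H-h+1)/H]}\big(u_h^\top\phi(s,a)\big),$$
$$V_{f,h}(s)=\max_a\big(x_{f,h}(s,a)-24\kappa^2\sigma_{f,h}(s,a)\big)_+,\qquad V_{f,H+1}=0.$$
Thus $r_h^k+V_{f,h+1}$ always lies in $[0,(H-h+1)/H]$. An *expert* is a model together with a birth episode.

At a given step $h$ and state $s$, let $a_f$ be a fixed maximizing action for expert $f$. Write $\phi_f,\sigma_f,x_f$ for the corresponding quantities at $(s,a_f)$. The expert's *bid* is $v_f=V_{f,h}(s)$, and it is *active* if $v_f>0$.

**Committees.** We group the experts so that one transition tests a whole group.

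**Lemma 2.** Given $(h,s)$ and a positive probability distribution $p$ on experts, one can construct at most $m$ pairs $A_i\subseteq G_i$ of sets of active experts, with the $A_i$ disjoint, such that the following hold. For each $i$, put
$$q=p(\cdot|G_i),\qquad\Gamma=\lambda I+\mathbb E_{f\sim q}\phi_f\phi_f^\top,\qquad c_{fg}=\phi_f^\top\Gamma^{-1}\phi_g.$$

- (a) $p(G_i)\ge\alpha$, and $\sigma_f\le2\sigma_g$ for $f,g\in G_i$.
- (b) $|c_{fg}|\le\kappa$ for $f,g\in G_i$.
- (c) $v_g\le\mathbb E_{f\sim q}v_f+1/K$ for $g\in A_i$.
- (d) The active experts outside $\bigcup_iA_i$ have total weight at most $2\ell\alpha$.

**Audits.** Suppose that expert $o\in A_i$ controls the episode. Write $G=G_i$ and $\rho=p(G)$. An audit passes control to $j\sim q$, plays $a_j$, and observes a reward $r$ and next state $s'$. By (c), the transfer lowers the expected bid by at most $1/K$. For $f,g\in G$, define
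$$y_{fg}=\phi_f^\top w_{h,k}(V_{g,h+1}),\qquad\hat y_{fg}=c_{fj}\big(r+V_{g,h+1}(s')\big).$$
The observable quantity $\hat y_{fg}$ estimates the unknown $y_{fg}$.

Each expert keeps, for each step, an initially empty list of samples $(\phi,c,r,s')$. From this list it forms
$$\Lambda_{f,h}=I+\sum\phi\phi^\top,\qquad\hat w_{f,h}(V)=\Lambda_{f,h}^{-1}\sum\phi\,c\,\big(r+V(s')\big).$$
Its *cross-forecast* of $y_{fg}$ is $x_{fg}=\mathrm{clip}_{[0,1]}\big(\phi_f^\top\hat w_{f,h}(V_{g,h+1})\big)$. Put
$$\tau=2\kappa\max_{f\in G}\sigma_f,\qquad D_g=x_g-\mathbb E_{f\sim q}c_{fg}x_{fg},\qquad t_g=(D_g-3\kappa\tau)_+.$$
Here $\tau$ is a tolerance, and $t_g$ measures how much more optimistic $g$ is than the committee.

A bet with stake $z$ on residual $e$ costs $\mathsf b(z,e)=ze-\tau|z|-3\kappa^2z^2$. Each $f\in G$ is charged for four bets:
$$\begin{aligned}\mathcal L_{f,h}={}&\mathsf b(\zeta t_f,\;x_f-\hat y_{ff})+\mathbb E_{g\sim q}\,\mathsf b(-\zeta t_gc_{fg},\;x_{fg}-\hat y_{fg})\\&+\mathsf b\Big(\frac{\eta(1-\gamma)}{\gamma\rho}c_{fo},\;x_{fo}-\hat y_{fo}\Big)+\mathsf b\Big(\frac\eta\rho,\;x_f-\hat y_{ff}\Big).\end{aligned}\tag{1}$$
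The third bet spreads the controller's error over the committee, to the extent that the committee agreed with it. The first two bets handle disagreement. They take opposite sides, so their combined expected cost does not depend on which side is right. The fourth bet tests the possible successors.

**Algorithm 1: `Bid-Audit`.** Let $p_1$ be uniform on the experts born in episode 1. For $k=1,\dots,K$:

1. Observe $s_1^k$, draw $g_0\sim p_k$, and set all $\mathcal L_{f,h}=0$.
2. For $h=1,\dots,H$:
   - Form the committees for $(h,s_h,p_k)$, and set $o=g_{h-1}$.
   - If $o$ lies in some $A_i$, start an audit with probability $\gamma$ and set $g_h=j$. Without an audit, set $g_h=o$.
   - Play $a_{g_h}$ and observe $(r,s')$.
   - In an audit, charge (1). Afterwards, each $f\in G$ stores $(\phi_f,c_{fj},r,s')$ if $\beta\|\phi_f\|_{\Lambda_{f,h}^{-1}}>\kappa\sigma_f$.
3. Set $\mathcal L_f^k=\sum_h\mathcal L_{f,h}-\eta\big(V_{f,1}(s_1^k)-R_k\big)$ and $Z_k=\sum_fp_k(f)e^{-\mathcal L_f^k}$.
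4. Set $p_{k+1}(f)=(1-1/K)\,p_k(f)e^{-\mathcal L_f^k}/Z_k$. Add one newborn expert per model, with weight $1/(K|\mathcal F|)$.

### 4.2 Regret Analysis

First, for every interval there is a model that declares the drift correctly and still bids high.

**Lemma 3.** For every $I=[k_0,k_1]$ there is a model $f$ with the following properties for all $k\in I$.

(a) For all $(h,s,a)$ and $V:\mathcal S\to[0,1]$, both
$$\big|\phi(s,a)^\top\big(w_{h,k}(V)-w_{h,k_1}(V)\big)\big|\quad\text{and}\quad\big|x_{f,h}(s,a)-\phi(s,a)^\top w_{h,k}(V_{f,h+1})\big|$$
are at most $\sigma_{f,h}(s,a)-1/(2K)$.

(b) For all $\pi$ and $s\in\mathcal S_1$,
$$V^\pi_{1,k}(s)-V_{f,1}(s)\le O(H\kappa^2)\big(\sqrt d\,B_I(\pi)+1/K\big).$$

Let $f_I$ be the expert with this model and birth episode $k_0$. It loses little in audits.

**Lemma 4.** With probability at least $1-2\delta/3$, for every $I$, the charges (1) to $f_I$ during $I$ sum to at most $O(d^3H^2\ell^2)$.

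The main lemma says that audits remove essentially all the weight that the population gains by overbidding. It concerns a single episode and makes no stationarity assumption.

**Lemma 5.** Let $\eta\le1/2$. Conditionally on the past and the adversary's choices for episode $k$,
$$\mathbb EZ_k\le1+O(d^6H^3\ell^{10})\,\eta^2.$$

*Proof sketch.* Within one episode and step, all next-state laws are dominated by $d$ times a single distribution. So the controller usually belongs to a committee of substantial weight. The four bets then charge the population for the controller's Bellman error.

**Theorem 2.** With probability at least $1-\delta$, simultaneously for every interval $I$ and policy $\pi$,
$$\sum_{k\in I}\big(V^\pi_{1,k}(s_1^k)-R_k\big)\le\tilde O\Big(\frac{d^3H^2}\eta+d^6H^3\eta|I|+d^{5/2}H\,|I|\,B_I(\pi)\Big).$$
In particular, the sum is at most $C_\star\big(1/\eta+\eta|I|+|I|B_I(\pi)\big)$, where $C_\star=c_1d^6H^3\ell^{10}$ for an absolute constant $c_1\ge1$. If the algorithm is paused in some episodes, the same bound holds for the sum over the episodes of $I$ that it plays.

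The dynamic regret on a calm interval is therefore at most $C_\star(1/\eta+\eta|I|+\sqrt{|I|})$. Summing over a partition gives the following.

**Corollary 1.** Let $\bar N\in[1,K]$ and $\eta=\sqrt{\bar N/K}$. With probability at least $1-\delta$, if $N\le\bar N$ then
$$\text{Dyn-Reg}(K)\le3C_\star\sqrt{\bar NK}.$$
Tuning with Lemma 1(i) gives $\tilde O\big(d^6H^3(\sqrt{LK}+B_\star^{1/3}K^{2/3})\big)$.

**Remark 2.** We have not optimized the powers of $d$ and $H$. They are worse than those of earlier bounds in terms of $B$.

## 5 `Ada-Bid-Audit`: a Parameter-free Algorithm

In this section the MDPs are chosen in advance and the initial state is fixed.

### 5.1 Algorithm Description

We adapt the multiscale schedule of Wei and Luo (2021). Their theorem requires a budget that bounds the drift of every policy, so it does not apply directly.

**Algorithm 2: `Ada-Bid-Audit`.** After each restart, run stages of lengths $n=1,2,4,\dots$.

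1. At the start of a stage, select each of its dyadic subintervals $J$ independently with probability $\sqrt{|J|/n}$. Give each selected $J$ a fresh copy of `Bid-Audit`, with $\eta=|J|^{-1/2}$ and $\delta=K^{-2}$.
2. In each episode, play the copy of the shortest selected interval containing it. Let $J(t)$ be the set of episodes up to $t$ played by the copy of $J$.
3. After episode $t$, restart unless some $u\in[0,1]$ satisfies
$$\Big|\sum_{k\in J(t)}(R_k-u)\Big|\le4C_\star\sqrt{|J|}$$
for all $J$ selected since the last restart. Call such a $u$ a *witness*.

### 5.2 Regret Analysis

**Theorem 3.** `Ada-Bid-Audit` has expected dynamic regret $\tilde O(d^6H^3\sqrt{NK})$.

It therefore attains all the rates in Lemma 1 at once.

*Proof sketch.* No policy earns more than the optimal value in expectation, so changes off the optimal path do not trigger restarts. A rise in the optimal value is detected by a short copy. See Appendix C.

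## 6 Conclusion and Future Work

A changing linear MDP can be learned as long as some near-optimal policy keeps a nearly stable trajectory for long stretches. No limit is needed on the drift elsewhere. With varying initial states, this extra tolerance has a computational price.

Three questions remain open. What are the optimal powers of $d$ and $H$? Is polynomial time possible with a fixed initial state? Does stability of the optimal $Q$-function alone suffice in linear MDPs?

## A Proofs in Sections 2 and 3

Expanding the Bellman equation gives
$$V^\pi_{1,k+1}(s)-V^\pi_{1,k}(s)=\mathbb E_k^\pi\Big[\sum_h\big(r_h^{k+1}-r_h^k+(\mathbb P_h^{k+1}-\mathbb P_h^k)V^\pi_{h+1,k+1}\big)(s_h,a_h)\,\Big|\,s_1=s\Big].$$
Hence, for $s\in\mathcal S_1$,
$$|V^\pi_{1,k+1}(s)-V^\pi_{1,k}(s)|\le\Delta_k(\pi).\tag{2}$$

**Proof of Lemma 1.** Let $b_k\ge0$ and $x\in(0,1]$. Greedy cutting splits $[K]$ into at most $1+\sum_kb_k/x+18x^2K$ intervals $[k_0,k_1]$, each with $\sum_{k=k_0}^{k_1-1}b_k\le x$ and length at most $\max\{1,1/(9x^2)\}$.

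For (i), take $b_k=\Delta_k(\pi_k^*)$ and also cut at each policy change. Every interval is calm, so $N\le L+B_\star/x+18x^2K$. If $B_\star\le K$, choose $x=\max\{K^{-1/2},(B_\star/K)^{1/3}\}$. Otherwise use $N\le K$.

For (ii), let $b_k$ be the $k$-th term of $B_\varepsilon$, and take $x=\varepsilon/2$. Suppose $\mathrm{gap}_k(\pi)\le\varepsilon$. Applying (2) to $\pi$ and to an optimal policy of episode $k+1$ gives $\mathrm{gap}_{k+1}(\pi)\le\mathrm{gap}_k(\pi)+2b_k$. By induction, a policy that is optimal at $k_0$ keeps gap at most $2x$ on the interval, and its on-path variation is at most $x$. So every interval is calm, and $N\le1+2B_\varepsilon/\varepsilon+5\varepsilon^2K$. Finally, $\sqrt{NK}\le\varepsilon K+N/\varepsilon$. ∎

**Proof of Theorem 1.** We turn a learner into a decryption algorithm, as in Klivans and Sherstov (2009).

*Ciphertexts.* Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. An encryption of $y\in\{0,1\}$ is $x=(a,b)$, where $b=\langle a,z\rangle+e+y\lfloor q/2\rfloor\bmod q$. Over the integers, $b-\langle a,z\rangle$ lies in a range of at most $U=nq^2$ consecutive values that contains zero. Let $c_z$ be its most likely value when $y=0$, and put
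$$\psi(x)=b-\langle a,z\rangle-c_z.$$
Then $|\psi|\le U$, and an encryption of 0 has $\psi=0$ with probability at least $1/U$. An encryption of 1 never has $\psi=0$, because the possible residues of $b-\langle a,z\rangle$ for the two bits are disjoint.

*The environment.* Let $|\mathcal A|=2nU$. A state is a tuple $s=(x_i)_{i\in\mathcal A}$ of ciphertexts. With $\bar x=(1,x)/(q(n+2))$, use the public features $\phi(s,i)=e_i\otimes\bar x_i\otimes\bar x_i$. Thus $d=|\mathcal A|(n+2)^2$.

For episode $k$, draw independent fair bits $y_i^k$ and encryptions $x_i^k$ of them. Set $s_1^k=(x_i^k)_i$ and
$$r^k(s,i)=\omega\Big(1-y_i^k\,\frac{\psi(x_i)^2}{U^2\psi(x_i^k)^2}\Big),\qquad\omega=\frac1{2q^2(n+2)^2},$$
omitting the second term when $y_i^k=0$. This reward lies in $[0,\omega]$ at every state. It is linear in $\phi$, with coefficients of absolute value at most one. Transitions are constant.

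With probability at least $1-Ke^{-n}$, every $s_1^k$ contains a ciphertext with $\psi=0$. The policy that chooses one earns the maximum $\omega$ at every state of $\mathcal S_1$ in every episode. It has zero gap and zero on-path variation.

*The reduction.* At $s_1^k$, the reward of action $i$ is $\omega(1-y_i^k/U^2)$. A distinguisher can therefore simulate the interaction without $z$, by choosing the bits and adding $y_i^k\lfloor q/2\rfloor$ to its samples. It outputs the bit of the learner's action in a uniformly random episode.

The regret is $\omega/U^2$ times the number of chosen bits equal to one. For a large enough polynomial $K$, the assumed regret bound makes the output equal to one with probability at most $1/4+o(1)$ on LWE samples. On uniform samples, each chosen bit is fair. This contradicts Assumption 1. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 2

An active expert has $1/K\le\sigma_f<1/(24\kappa^2)$. Sorting by $\lfloor\log_2\sigma_f\rfloor$ gives at most $\ell$ classes, which we treat separately.

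Let $\mathcal R$ be the part of a class not yet in any $A_i$. Stop if $p(\mathcal R)<2\alpha$; this gives (d). Otherwise put $\tilde p=p(\cdot|\mathcal R)$ and $\chi_f=(1,v_f)^\top$. For $G\subseteq\mathcal R$, define
$$X_G=\lambda I_d+\sum_{f\in G}\tilde p_f\phi_f\phi_f^\top,\qquad Y_G=\lambda I_2+\sum_{f\in G}\tilde p_f\chi_f\chi_f^\top.$$
Choose $G$ to minimize
$$\tfrac1d\log\det X_G+\log\det Y_G-\ell\,\tilde p(G).$$
The first two terms together vary by at most $3\log(1+1/\lambda)\le\ell/2$. Comparison with $G=\mathcal R$ gives $\tilde p(G)\ge1/2$, which proves (a).

Deleting $f$ from $G$ lowers $\log\det X_G$ by
$$-\log\big(1-\tilde p_f\|\phi_f\|^2_{X_G^{-1}}\big)\ge\tilde p_f\|\phi_f\|^2_{X_G^{-1}},$$
and likewise for $Y_G$. Minimality therefore gives, for $f\in G$,
$$\tfrac1d\|\phi_f\|^2_{X_G^{-1}}+\|\chi_f\|^2_{Y_G^{-1}}\le\ell.$$
Since $q\ge\tilde p$ on $G$, we have $\Gamma\succeq X_G$. Cauchy–Schwarz proves (b).

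Let $\bar v$ and $\varsigma^2$ be the mean and variance of $v_f$ under $q$. Put $A=\{g\in G:v_g\le\bar v+1/K\}$, so (c) holds. Cauchy–Schwarz with the vector $(-\bar v,1)$ gives
$$M^2:=\max_{f\in G}(v_f-\bar v)^2\le\ell(\varsigma^2+2\lambda).$$
If $\varsigma^2\le2\lambda$, then $M\le1/K$ and $A=G$. Otherwise,
$$\varsigma^2\le M\,\mathbb E_q|v_f-\bar v|=2M\,\mathbb E_q(\bar v-v_f)_+\le2M^2q(A)\le4\ell\varsigma^2q(A).$$
In both cases $\tilde p(A)\ge1/(8\ell)$. Record $(A,G)$, remove $A$ from $\mathcal R$, and repeat. Since $\alpha\ge1/K$, each class needs at most $1+8\ell\log K\le8\ell^2$ rounds. ∎

### B.2 Proof of Lemma 3

Define a seminorm on $\mathbb R^d$ by
$$\|x\|_{I,h}=\max_{k\in I}\ \sup_{V:\mathcal S\to[0,1]}\big|x^\top\big(w_{h,k}(V)-w_{h,k_1}(V)\big)\big|.$$
It satisfies $\|x\|_{I,h}\le4\sqrt d\|x\|_2$ and $\|\phi(s,a)\|_{I,h}\le\sum_{k=k_0}^{k_1-1}\Delta_{h,k}(s,a)$.

John's ellipsoid theorem, applied modulo the kernel of the seminorm, gives a matrix $\Sigma_h^\circ$ with
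$$\|x\|_{I,h}\le\|\Sigma_h^\circ x\|_2\le\sqrt d\,\|x\|_{I,h}.$$
Its entries lie in $[-4d,4d]$. Round it to the grid to get $\Sigma_h$. Then, for $h=H,\dots,1$, round $w_{h,k_1}(V_{f,h+1})$ to get $u_h$. Each rounding error has norm at most $1/(8K)$, so
$$\|\phi\|_{I,h}+\frac7{8K}\le\sigma_{f,h}\le\sqrt d\,\|\phi\|_{I,h}+\frac2K.$$
Clipping cannot increase the distance to a true backup. This proves (a).

For (b), fix an initial state in $\mathcal S_1$. Define a function of the trajectory by
$$F_k=\min\Big\{1,\sum_{l=k_0}^{k-1}\sum_h\Delta_{h,l}(s_h,a_h)\Big\}.$$
By stepwise coupling, the trajectory laws of $\pi$ in episodes $k$ and $k+1$ are within $\Delta_k(\pi)$ in total variation. Hence
$$\mathbb E^\pi_{k+1}F_{k+1}\le\mathbb E^\pi_kF_{k+1}+\Delta_k(\pi)\le\mathbb E^\pi_kF_k+2\Delta_k(\pi),$$
and so $\mathbb E^\pi_{k_1}F_{k_1}\le2B_I(\pi)$.

Let $U_h=(V^\pi_{h,k_1}-V_{f,h})_+\le1$. Using $a=\pi_h(s)$ in the definition of $V_{f,h}$ gives
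$$\begin{aligned}U_h(s)&\le\min\{1,24\kappa^2\sigma_{f,h}(s,a)+1/K\}+\mathbb P_h^{k_1}U_{h+1}(s,a)\\&\le24\kappa^2\big(\sqrt d\min\{1,\|\phi(s,a)\|_{I,h}\}+3/K\big)+\mathbb P_h^{k_1}U_{h+1}(s,a).\end{aligned}$$
Along a trajectory, each minimum in the last line is at most $F_{k_1}$. Thus $U_1\le24H\kappa^2(2\sqrt dB_I(\pi)+3/K)$ on $\mathcal S_1$. By (2), replacing $k_1$ by $k$ costs at most $B_I(\pi)$. ∎

### B.3 Basic Facts About an Audit

Below, $\bar{\mathbb E}$ is the conditional expectation over the successor $j$ and the next state. The symbols $\mathbb E_f,\mathbb E_g,\mathbb E_j$ denote averages under $q$. All stakes, forecasts and storage decisions are determined before $j$ is drawn.

We have $\mathbb E_jc_{fj}\phi_j=\phi_f-\lambda\Gamma^{-1}\phi_f$ and $\|\lambda\Gamma^{-1}\phi_f\|_2\le\sqrt{\lambda\kappa}$. So for every $w$ with $\|w\|_2\le2\sqrt d$,
$$\big|\mathbb E_jc_{fj}\phi_j^\top w-\phi_f^\top w\big|\le\frac1{2K}.\tag{3}$$
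Because $c_{fg}$ is symmetric, this gives
$$|\bar{\mathbb E}\hat y_{fg}-y_{fg}|\le\frac1{2K},\qquad|\mathbb E_fc_{fg}y_{fg}-y_{gg}|\le\frac1{2K}.\tag{4}$$

Let $z_1,\dots,z_4$ be the stakes in (1), and put $S_f=\mathbb E_g\sum_nz_n^2$. Then $\mathbb E_g\sum_n|z_n|\le2\sqrt{S_f}$. We have $1/K\le\tau\le1$, $|\hat y_{fg}|\le\kappa$, $t_g\le2\kappa$ and $\rho\ge\alpha$. Every stake therefore satisfies $|z|\le1/(24H\kappa)$, and every bet satisfies $|\mathsf b|\le3\kappa|z|$. It follows that
$$|\mathcal L_{f,h}|\le\frac1{2H},\qquad\mathcal L_{f,h}^2\le36\kappa^2S_f.\tag{5}$$

### B.4 Proof of Lemma 4

We define two events that are uniform over experts. This allows $f_I$ to depend on the whole run.

*Regression noise.* Fix an expert, a step $h$ and a model $g$. The stored labels $c(r+V_{g,h+1}(s'))$ lie in $[-\kappa,\kappa]$. Their deviations $\epsilon_i$ from their conditional means are thus $\kappa$-sub-Gaussian. Apply Lemma 7 with a union bound over at most $KH|\mathcal F|^2$ choices. With probability at least $1-\delta/3$, at all times,
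$$\Big\|\sum_i\phi_i\epsilon_i\Big\|_{\Lambda^{-1}}\le\kappa\sqrt{d\log(1+K)+2\log(3KH|\mathcal F|^2/\delta)}\le\beta/4.\tag{6}$$

*Betting noise.* In an audit with $f\in G$, let $\xi_f$ be the maximum of $(|\bar{\mathbb E}e|-\tau)_+$ over the residuals $e$ in (1). Then $\bar{\mathbb E}\mathcal L_{f,h}\le2\xi_f\sqrt{S_f}-3\kappa^2S_f$. The terms of $\mathcal L_{f,h}$ that contain $\hat y$ sum to at most $2\kappa\sqrt{S_f}$ in absolute value. Hoeffding's lemma gives
$$\log\bar{\mathbb E}e^{\mathcal L_{f,h}}\le2\xi_f\sqrt{S_f}-\kappa^2S_f\le\xi_f^2/\kappa^2.$$
Apply Ville's inequality for nonnegative supermartingales, with a union bound. With probability at least $1-\delta/3$, every expert satisfies at all times
$$\sum_{\text{its audits so far}}\big(\mathcal L_{f,h}-\xi_f^2/\kappa^2\big)\le\log(3K|\mathcal F|/\delta).\tag{7}$$

*The expert $f=f_I$.* Assume both events, and fix $h$ and a time in $I$. Write $n_f=\|\phi_f\|_{\Lambda_{f,h}^{-1}}$. Let $n_i$ and $\sigma_i$ be the values of $n_f$ and $\sigma_f$ just before sample $i$ was stored. Lemma 7 gives $\sum_in_i^2\le\kappa$.

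Let $V=V_{g,h+1}$. By Lemma 3(a) and (3), the conditional mean of label $i$ is $\phi_i^\top w_{h,k_1}(V)+b_i$, where $|b_i|\le\sigma_i$. The storage rule gives $\sigma_i<\beta n_i/\kappa$. Hence
$$\Big\|\sum_i\phi_ib_i\Big\|_{\Lambda^{-1}}\le\Big(\sum_ib_i^2\Big)^{1/2}\le\beta/\sqrt\kappa\le\beta/2.$$
Regularization contributes at most $2\sqrt d\le\beta/4$. Together with (6), this yields $\|\hat w_{f,h}(V)-w_{h,k_1}(V)\|_\Lambda\le\beta$. Using Lemma 3(a) and (4),
$$|x_{fg}-\bar{\mathbb E}\hat y_{fg}|\le\beta n_f+\sigma_f,\qquad|x_f-\bar{\mathbb E}\hat y_{ff}|\le\sigma_f.$$

If the current sample is not stored, both bounds are at most $(\kappa+1)\sigma_f\le\tau$, so $\xi_f=0$. If it is stored, then $\xi_f\le\beta n_f$. Summing over audits and steps,
$$\sum\xi_f^2/\kappa^2\le H\beta^2/\kappa=16d^3H^2\ell^2.$$
The lemma follows from (7). ∎

### B.5 Proof of Lemma 5

Write $p=p_k$. Under the conditioning, the MDP is fixed. The committees and forecasts at step $h$ are then functions of $s_h$ alone.

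**Step 1: the law of the controller.** By Lemma 6, there is a distribution $\nu_h$ with $\mathbb P^k_{h-1}(\cdot|s,a)\le d\nu_h$ for all $(s,a)$. Let $\nu_1$ be the point mass at $s_1^k$.

Suppose that $\Pr(g_{h-1}=o)\le W\,p(o)$ for all $o$. Then $\Pr(s_h=s,g_{h-1}=o)\le Wd\,\nu_h(s)p(o)$. Since $p(A_i)\,p(f|G_i)\le p(f)$ for each committee,
$$\Pr(g_h=f)\le W(1+\gamma dm)\,p(f).$$
Initially $W=1$, and $(1+\gamma dm)^H\le2$. Therefore
$$\omega_h(s,o):=\Pr(s_h=s,\,g_{h-1}=o)\le2d\,\nu_h(s)\,p(o).\tag{8}$$

**Step 2: one audit.** Define
$$\Phi_h=\sum_fp(f)\big(\mathcal L_{f,h}-2H\mathcal L_{f,h}^2\big).$$
Let $\mathcal E_f=v_f-\phi_f^\top w_{h,k}(V_{f,h+1})$ be the Bellman error of $f$ at the current step and state. Fix $s$ and a controller $o\in A_i$, and put $T=\mathbb E_gt_g^2$. Lemma 2(a) gives $6\kappa\tau\le24\kappa^2\sigma_f$ for $f\in G$, so
$$x_f-y_{ff}-6\kappa\tau\ge\mathcal E_f.\tag{9}$$

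We first bound the parts $ze-\tau|z|$ of the bets, in expectation and averaged over $f\sim q$. By (4), we may replace $\hat y$ by $y$ at an extra cost of $\tau|z|$ per bet. Also by (4),
$$\big|\mathbb E_fc_{fg}(x_{fg}-y_{fg})-(x_g-y_{gg}-D_g)\big|\le\tau.\tag{10}$$

In the first two bets, the unknown $y_{gg}$ cancels by (10). Together they contribute at least
$$\zeta\,\mathbb E_g\,t_g\big(D_g-\tau-2(1+\kappa)\tau\big)\ge\zeta\,\mathbb E_g\,t_g(D_g-3\kappa\tau)=\zeta T.$$
By (9), (10) and $D_o\le t_o+3\kappa\tau$, the third bet contributes at least
$$\frac{\eta(1-\gamma)}{\gamma\rho}\big(x_o-y_{oo}-D_o-\tau-2\kappa\tau\big)\ge\frac{\eta(1-\gamma)}{\gamma\rho}(\mathcal E_o-t_o).$$
By (9), the fourth contributes at least $(\eta/\rho)\,\mathbb E_f\mathcal E_f$.

By (5), the terms $-3\kappa^2z^2$ and $-2H\mathcal L_{f,h}^2$ subtract at most
$$75H\kappa^2\,\mathbb E_fS_f\le150H\kappa^4\Big(\zeta^2T+\frac{\eta^2}{\gamma^2\rho^2}\Big)=\frac{\zeta T}2+\frac{\eta^2}{2\zeta\gamma^2\rho^2}.$$

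Multiply these bounds by the committee weight $\rho$ and the audit probability $\gamma$. Since $\mathbb E[\mathcal E_{g_h}|s,o]=(1-\gamma)\mathcal E_o+\gamma\mathbb E_f\mathcal E_f$, we obtain
$$\mathbb E[\eta\mathcal E_{g_h}-\Phi_h\mid s,o]\le\eta t_o-\frac{\gamma\zeta\rho T}2+\frac{\eta^2}{2\gamma\zeta\rho}.\tag{11}$$

**Step 3: averaging over controllers.** Fix $s$ and $i$, and put $M=\sum_{o\in A_i}\omega_h(s,o)$. By (8), $M\le2d\nu_h(s)\rho$. Cauchy–Schwarz, (8) and the AM–GM inequality give
$$\eta\sum_{o\in A_i}\omega_h(s,o)t_o\le\eta\sqrt{M\cdot2d\nu_h(s)\rho T}\le\frac{\gamma\zeta M\rho T}2+\frac{\eta^2d\nu_h(s)}{\gamma\zeta}.$$
So (11), summed against $\omega_h(s,o)$ over $o\in A_i$, is at most $2\eta^2d\nu_h(s)/(\gamma\zeta)$.

If $o$ lies in no $A_i$, then $\Phi_h=0$ and $\mathcal E_{g_h}\le\mathbf 1\{o\text{ is active}\}$. By (8) and Lemma 2(d), such an active controller occurs with probability at most $4d\ell\alpha$. Summing over states and committees,
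$$\mathbb E[\eta\mathcal E_{g_h}-\Phi_h]\le\frac{2dm\eta^2}{\gamma\zeta}+4d\ell\alpha\eta=O(d^6H^2\ell^{10})\,\eta^2.\tag{12}$$

**Step 4: telescoping.** By Lemma 2(c), $\mathbb EV_{g_{h-1},h}(s_h)\le\mathbb EV_{g_h,h}(s_h)+1/K$. Summing Bellman errors along the episode gives
$$\sum_fp(f)V_{f,1}(s_1^k)-\mathbb ER_k\le\sum_h\mathbb E\,\mathcal E_{g_h}+H/K.$$
By (5), $|\mathcal L_f^k|\le1$. Moreover, $(\mathcal L_f^k)^2\le2\eta^2+2H\sum_h\mathcal L_{f,h}^2$. The inequality $e^{-x}\le1-x+x^2$, valid for $x\ge-1$, now yields
$$\mathbb EZ_k\le1+2\eta^2+\eta H/K+\sum_h\mathbb E[\eta\mathcal E_{g_h}-\Phi_h].$$
Apply (12) and $1/K\le\eta$. ∎

### B.6 Proof of Theorem 2

The claim is trivial for $\eta>1/2$. Otherwise, apply Lemma 5 and Ville's inequality from each starting episode. With probability at least $1-\delta/3$, every interval satisfies
$$\sum_{k\in I}\log Z_k\le O(d^6H^3\ell^{10})\,\eta^2|I|+\log(3K/\delta).$$

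The expert $f_I$ starts with weight at least $1/(K|\mathcal F|)$. Its weight never exceeds one, and $(1-1/K)^K\ge1/4$. Unrolling the update gives
$$\eta\sum_{k\in I}\big(V_{f_I,1}(s_1^k)-R_k\big)\le\log(4K|\mathcal F|)+\sum_{k\in I}\sum_h\mathcal L_{f_I,h}+\sum_{k\in I}\log Z_k.$$
Bound the middle term by Lemma 4, divide by $\eta$, and apply Lemma 3(b).

If there are pauses, use the same model, born in the first episode of $I$ that is played. Lemma 3 holds for every $k\in I$, and the other arguments involve only the episodes played. ∎

## C Proofs in Section 5

**Proof of Theorem 3.** Write $v_k^*=V^*_{1,k}(s_1)$. By (2), $v_k^*$ varies by at most $|I|^{-1/2}$ on a calm interval $I$. Fix a partition of $[K]$ into $N$ calm intervals.

*Two events.* At most $K$ copies are ever played. With probability $1-O(1/K)$, whenever $J\cap[1,t]$ is calm,
$$\Big|\sum_{k\in J(t)}(v_k^*-R_k)\Big|\le3C_\star\sqrt{|J|}.\tag{13}$$
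The upper bound is Theorem 2. The lower bound is the Azuma–Hoeffding inequality, since the conditional mean of $R_k$ is at most $v_k^*$.

In a dyadic interval $J_0$ of a stage, the number of selected subintervals of length $j$ is binomial with mean at most $\sqrt{|J_0|/j}$. By Chernoff and union bounds, there is $\ell'=O(\log K)$, with $\ell'\ge1$, such that with probability $1-O(1/K)$ every such $J_0$ satisfies
$$\sum_{J\subseteq J_0\text{ selected}}\sqrt{|J|}\le\ell'\sqrt{|J_0|}.\tag{14}$$
Assume both events, and put $C'=4C_\star\ell'$.

*Restarts.* If the period $[t_0,t]$ since the last restart is calm, then (13) shows that $v^*_{t_0}$ is a witness. Each completed period therefore crosses a boundary of the partition. There are at most $N$ periods and at most $N\log_2(2K)$ stages.

*One stage.* A stage of length one costs at most one. Consider a stage of planned length $n\ge2$. Fix a witness $u$ from the end of the previous stage, before the new intervals are selected.

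Suppose that the test passes at time $t$ with witness $u'$. The episodes of a selected interval $J_0$ are played by copies of its subintervals. By (14),
$$\Big|\sum_{k\in J_0,\,k\le t}(R_k-u')\Big|\le C'\sqrt{|J_0|}.$$
Applying this to the previous stage, for both $u$ and $u'$, gives $|u-u'|\le3C'/\sqrt n$. So every selected $J_0$ in the current stage satisfies
$$\Big|\sum_{k\in J_0,\,k\le t}(R_k-u)\Big|\le4C'\sqrt{|J_0|}.\tag{15}$$
The whole stage is always selected. Hence $\sum(u-R_k)\le4C'\sqrt n+1$ over its executed episodes.

It remains to bound $\sum(v_k^*-u)$. Let $I$ be the intersection of the planned stage with a member of the partition, and let $I'$ be its executed part. Put $g=\min_{k\in I}(v_k^*-u)$. Then
$$\sum_{k\in I'}(v_k^*-u)\le g|I'|+\sqrt{|I'|}.$$
If $g>0$, let $j$ be the least power of two with $g\sqrt j>5C'$, so that $g\sqrt j\le8C'$. *Mark* all dyadic intervals of length $j$ inside $I$. If $I'$ contains $b$ of them, then $|I'|\le(b+2)j$, and
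$$g|I'|\le g\min\{|I'|,2j\}+gbj\le12C'\sqrt{|I'|}+8C'b\sqrt j.$$

A selected marked interval $J$ forces a restart by its end. Otherwise (13), (14) and (15) would give $\sum_{k\in J}(v_k^*-u)\le5C'\sqrt j<gj$, a contradiction.

The marked intervals are disjoint and are determined before the selection. An initial run of them whose selection probabilities sum to more than $2\log K$ is entirely unselected with probability at most $K^{-2}$. Outside this event, the completed marked intervals satisfy $\sum\sqrt{|J|}\le(1+2\log K)\sqrt n$. The regret of the stage is therefore at most
$$\tilde O(C_\star)\Big(\sqrt n+\sum_{I'}\sqrt{|I'|}\Big).$$

*Summation.* In a period of length $t$, the terms $\sqrt n$ sum to at most $4\sqrt t$. The sets $I'$ are disjoint, and at most $N+N\log_2(2K)$ of them are nonempty. Cauchy–Schwarz gives total regret $\tilde O(C_\star\sqrt{NK})$. The failure events add $O(1)$ in expectation. ∎

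## D Auxiliary Lemmas

The first lemma is the standard barycentric spanner bound for low-rank kernels.

**Lemma 6.** For each $(h,k)$ there is a distribution $\nu$ such that $\mathbb P_h^k(\cdot|s,a)\le d\nu$ for all $(s,a)$.

*Proof.* Let the features span a space of dimension $d'\le d$. Choose $x_1,\dots,x_{d'}$ in their closure that span the largest volume. By Cramer's rule, every feature is a combination of these vectors with coefficients in $[-1,1]$. Each $x_i^\top\mu_{h,k}$ is a probability distribution, being a limit of distributions in total variation. Let $\nu$ be their average. ∎

**Lemma 7** (Abbasi-Yadkori et al., 2011). Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|_2\le1$, and put $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top$. Then
$$\sum_{i\le t}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2\log\det\Lambda_t\le2d\log(1+t).$$
If the $\epsilon_i$ are adapted, conditionally centered and conditionally $\kappa$-sub-Gaussian, then with probability at least $1-\delta'$, for all $t$,
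$$\Big\|\sum_{i\le t}\phi_i\epsilon_i\Big\|^2_{\Lambda_t^{-1}}\le\kappa^2\big(\log\det\Lambda_t+2\log(1/\delta')\big).$$
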